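# On the Price of Verifying Fair Use in Personalized Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

A model makes *fair use* of a personal attribute if no group loses accuracy by reporting it. Earlier work shows that, for a given model, this can be impossible to verify from a finite sample. We ask how much accuracy must be given up to obtain models whose fair use can be verified. We consider one classifier for each subset of $k$ categorical attributes, and require that adding an attribute harms none of the groups it defines. The Bayes classifiers meet this requirement, yet they may pass no reliable audit. We determine the worst-case price of verification for every choice of attribute alphabets. With $N$ audit samples it is $\Theta(N^{-1/(2\kappa)})$, where $\kappa=\min\{k,r+1\}$ and $r$ is the number of attributes with at least three values. Thus $k$ binary attributes cost $N^{-1/2}$, while $k$ ternary attributes cost $N^{-1/(2k)}$, even if the designer knows the distribution. The same rates are minimax for learning models that satisfy fair use.

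## 1 Introduction

Clinical and consumer prediction models ask people for attributes such as sex, age group and blood type. A person who supplies one should not receive worse predictions as a result. This principle is called **fair use** (Ustun et al., 2019; Suriyakumar et al., 2023). Monteiro Paes et al. (2022) measure it by the *benefit of personalization* (BoP), the smallest gain in accuracy over all groups. They show that a fixed pair of models cannot be reliably audited once there are too many groups.

A developer who expects an audit can choose the models with the audit in mind. Where the evidence is weak, the personalized model can copy the baseline, so that the gain is exactly zero. The baseline can also be slightly randomized, which creates a margin elsewhere. Ignoring all attributes passes any audit, so the real question is what passing costs in accuracy.

We study this question when people may report any subset of their attributes, and each attribute must be used fairly whichever others were reported. A model that uses several attributes then has several baselines, and it cannot copy all of them where they disagree.

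For a fixed number of groups, one might expect the cost to be the sampling error $N^{-1/2}$. This is true for binary attributes. It fails as soon as there are two attributes and one of them has three values.

Our contributions are as follows.

1. We define the *price of verification*, the accuracy lost by the best models whose fair use can be confirmed from $N$ samples.
2. We prove that the price is at least $N^{-1/(2\kappa)}/(16\kappa^2)$. Three attributes can force a loss above $0.1$ percentage points when $N=8\times10^9$.
3. We construct models that attain the exponent $1/(2\kappa)$ for all alphabets and arbitrary non-group features.
4. We show that a linear program learns such models at the optimal rate.

### 1.1 Related Work

**Auditing Personalization.** The closest work is that of Monteiro Paes et al. (2022). Cornelis et al. (2026) extend their bounds to regression, explanations and unequal group sizes. Both papers fix the models and test for a gain of a prescribed size. Ustun et al. (2019) and Suriyakumar et al. (2023) give sample sizes that suffice once a positive empirical margin is observed. We optimize over the models and assume no margin. Our lower bound uses only $2\kappa$ populated groups, so it does not come from splitting a sample among exponentially many groups.

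**Optional Attributes & Safe Updates.** Joren et al. (2023) let people choose what to report. They arrange the options in a tree, so each option is compared with one parent. Keeping an existing model unless the data support a change is a standard device in safe learning (Thomas et al., 2019; Zhang et al., 2026) and in learning that is monotone in the sample size (Mhammedi, 2021; Bousquet et al., 2022). We borrow it. Our difficulty is to make the fallbacks to different parents agree.

**Multi-Group Learning.** Rothblum and Yona (2021) and Tosh and Hsu (2022) compete with several baselines on overlapping groups, the latter up to an additive error of order $N^{-1/2}$. Such guarantees permit a negative BoP. We find the cost of removing that error term.

## 2 Framework

### 2.1 Preliminaries

A distribution $P$ generates non-group features $X$ in an arbitrary measurable space, attributes $S_i\in\{0,\dots,q_i-1\}$ for $i\in[k]$, and a label $Y\in\{-1,+1\}$. Attribute $i$ is *binary* if $q_i=2$ and *multi-valued* if $q_i\ge3$. Let $r$ be the number of multi-valued attributes, and put
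$$\kappa\triangleq\min\{k,r+1\},\qquad d\triangleq\prod_i q_i,\qquad q\triangleq\max_i q_i .$$

A classifier is a $[-1,1]$-valued function $f$ that predicts $+1$ with probability $(1+f)/2$. Its accuracy is $(1+\mathbb E[Yf])/2$. A *family* $h=(h_T)_{T\subseteq[k]}$ has one classifier $h_T(X,S_T)$ for each set $T$ of reported attributes.

**Definition 1 (Fair Use).** A family $h$ satisfies fair use under $P$ if, for all $T\subseteq[k]$, $i\in T$ and values $v$,
$$\mathbb E_P\big[Y\,(h_T-h_{T\setminus i})\,\mathbf 1\{S_i=v\}\big]\ge0. \tag{1}$$

Equivalently, the BoP of $h_T$ over $h_{T\setminus i}$ is nonnegative when $S_i$ is the group attribute and $(X,S_{T\setminus i})$ are the remaining features.

The *excess error* $e_P(h)$ is the maximum over $T$ of the gap between the Bayes accuracy given $(X,S_T)$ and the accuracy of $h_T$. The maximum includes $T=\emptyset$, so weakening a baseline counts as a cost. The Bayes classifiers satisfy (1) and have $e_P=0$.

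### 2.2 The Price of Verification

**Definition 2 (Price of Verification).** A family $h$ is *verifiable at $P$* if some test on $N$ i.i.d. samples

- accepts with probability at least $0.95$ under $P$, and
- accepts with probability at most $0.05$ under every distribution for which $h$ violates fair use.

The price of verification is
$$\Pi(N)\triangleq\sup_P\ \inf_{h\text{ verifiable at }P}\ e_P(h).$$

Both the family and the test may be tailored to $P$. Hence $\Pi(N)$ measures only the cost of convincing an auditor.

## 3 Verifying Fair Use

This section bounds the price from below. Proofs of all results are in the supplementary material.

### 3.1 Limits of Verification

**Theorem 1 (Lower Bound).** *For all alphabets and all $N\ge1$,*
$$\Pi(N)\ \ge\ \frac{N^{-1/(2\kappa)}}{16\kappa^2}.$$

The proof applies the two-point method of Le Cam (1973) to the following pair of distributions.

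**Lemma 1.** *Let $1\le j\le\kappa$, $w>0$ and $0<\theta\le1$, and suppose that $p\triangleq1-(2j-1)w-2w\sum_{t=1}^j\theta^t>0$. There are distributions $P,Q$ with*
$$\mathsf{TV}(P^N,Q^N)\le w\theta^j\sqrt{2N/p}$$
*such that every family satisfying fair use under both has $e_P(h)\ge \dfrac{w\theta}{j(1+\theta)}$.*

The construction follows a person who reports attributes $1,\dots,j$ in turn. Each report reverses the best prediction and shrinks the evidence for it by a factor $\theta$. The auditor cannot detect the last reversal, so the family cannot act on it. Accuracy forces the family to act on the first reversal. Fair use allows the family's response to weaken only by an amount proportional to $e_P(h)/\theta$ at each step. The third attribute value serves to hide a strong signal that keeps the available margin small.

### 3.2 Implications of the Limits of Verification

By Theorem 1, a price of at most $\epsilon$ requires $N\ge(16\kappa^2\epsilon)^{-2\kappa}$. The effect is visible at the sample size considered by Monteiro Paes et al. (2022).

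**Corollary 1 (Limit for Verification).** *If $k\ge3$, $r\ge2$ and $N=8\times10^9$, then $\Pi(N)>0.12\%$.*

For comparison, take alphabet sizes $(2,3,3)$ and no other features. Majority vote on the same sample has expected excess error at most $\sqrt{18/N}<0.005\%$.

**Stricter Requirements.** Under two natural changes to the framework, the price does not vanish at all.

**Proposition 1.** *For two binary attributes and every $N$, the price is at least $1/4$ in each of the following cases:*

1. *classifiers must be deterministic;*
2. *in addition to (1), $h_{\{1,2\}}$ must be no worse than $h_\emptyset$ on each of the four intersectional groups.*

## 4 Designing Verifiable Models

We now show that the exponent in Theorem 1 is exact.

### 4.1 Design Framework

Suppose first that there are no non-group features. Then (1) depends only on the signed measure $\mu(s)=\mathbb E[Y\mathbf 1\{S=s\}]$, which has $\|\mu\|_1\le1$.

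A *$T$-cell* $x$ is a set of attribute vectors with prescribed values on $T$, and $T$ is its *level*. For $J\subseteq T$, let $x[J]$ be the $(T\setminus J)$-cell containing $x$. We write $x[i]$ for $x[\{i\}]$. The *gain* of the group $(i,v)$ at $T$, and the *regret* of $h$, are
$$\sum_{x:\,x_i=v}\mu(x)\big(h_T(x)-h_{T\setminus i}(x[i])\big)
\qquad\text{and}\qquad
R(h)=\max_T\sum_x\big(|\mu(x)|-\mu(x)h_T(x)\big),$$
where the sums run over $T$-cells. Fair use says that all gains are nonnegative, and $e_P(h)=R(h)/2$.

Call $h$ *$\rho$-robust* if all gains stay nonnegative when $\mu$ is replaced by any $\nu$ with $\|\nu-\mu\|_1\le\rho$. In the spirit of Donoho and Liu (1991), we reduce the statistical problem to this deterministic one.

**Lemma 2.** *If $\|\mu\|_1\le1$ and $\rho>0$, some $\rho$-robust family has $R(h)\le7k^2q\,(d\rho)^{1/k}$.*

**Lemma 3.** *There is a constant $C_0$, depending only on the alphabets, such that for all $\|\mu\|_1\le1$ and $\rho>0$, some $\rho$-robust family has $R(h)\le C_0\,\rho^{1/(r+1)}$.*

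Lemma 2 uses an explicit rule. Models with fewer attributes are slightly more randomized, and a cell with weak evidence drops the attribute whose group carries the least signal.

Lemma 3 is the main technical step, and shows that further binary attributes leave the exponent unchanged. Each cell takes its prediction from a cell containing it, called its *owner*. We choose owners so that every group either has a margin or receives exactly the predictions of its baseline.

**Theorem 2 (Price of Verification).** *There is a constant $C$, depending only on $q_1,\dots,q_k$, such that*
$$\frac{N^{-1/(2\kappa)}}{16\kappa^2}\ \le\ \Pi(N)\ \le\ C\,N^{-1/(2\kappa)}.$$
*Without non-group features, we also have $\Pi(N)\le21k^2q^{5/2}N^{-1/(2k)}$.*

### 4.2 Implications for Learning

The rate is the same when the designer has only samples.

**Corollary 2 (Limits of Learning).** *Let $X$ take finitely many values.*

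1. *A linear program on $N$ samples returns a family that, with probability at least $0.95$, satisfies fair use and has $e_P(h)=O(N^{-1/(2\kappa)})$. The constant depends only on the alphabets and the number of values of $X$.*
2. *Suppose a learner satisfies fair use with probability at least $0.95$ under every distribution. Then, for some $P$, its output has $e_P(h)\ge N^{-1/(2\kappa)}/(16\kappa^2)$ with probability at least $0.65$.*

## 5 Final Remarks and Limitations

For a fixed set of attributes, fair use can always be made verifiable at a vanishing cost in accuracy. The number of multi-valued attributes determines how fast the cost vanishes.

**Limitations.** Our bounds concern worst-case distributions and allow no harm at all. A positive tolerance, or prior knowledge held by the auditor, can lower the price. The constant in Lemma 3 comes from a compactness argument and is not explicit. That construction also uses all attributes at design time, although $h_T$ reads only $(X,S_T)$ at prediction time.

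**Recommendations.** Models for different attribute sets should be designed jointly, with exact fallbacks and some randomization. Developers should also state how attributes are coded. Splitting a four-valued attribute into two bits can improve the rate, but it changes which groups are protected.

# Supplementary Material

## A Proofs for Section 3

### A.1 Proof of Lemma 1

Since $j\le\kappa$, we may relabel so that attributes $2,\dots,j$ are multi-valued. Make $X$ and the attributes after $j$ constant. Put $\tau_t=w\theta^t$, and define $\mu$ on strings of length $j$ as follows.

| Point | Mass |
|---|---|
| $0^{t-1}\,1\,1\,1^{j-t-1}$, for $1\le t<j$ | $(-1)^tw$ |
| $0^{t-1}\,1\,2\,1^{j-t-1}$, for $1\le t<j$ | $(-1)^{t-1}(w+\tau_{t-1}+\tau_t)$ |
| $0^{j-1}1$ | $(-1)^{j-1}(\tau_{j-1}+\tau_j)$ |
| $0^j$ | $(-1)^j\tau_j$ |

Then $\|\mu\|_1=1-p$. In each support point, the zeros form a prefix and the first nonzero entry is $1$. Writing $[t]$-cells as prefixes, we have
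$$\mu(0^{t-1}1)=(-1)^{t-1}(\tau_{t-1}+\tau_t),\qquad\mu(0^t)=(-1)^t\tau_t .$$

Under $P$, each point $s\ne0^j$ has probability $|\mu(s)|$ and label $\operatorname{sign}\mu(s)$. The point $0^j$ has the remaining probability $p'=p+\tau_j$, with its label biased so that its signed mass is $\mu(0^j)$. The distribution $Q$ reverses this bias.

The Hellinger affinity of $P$ and $Q$ is $\alpha=1-p'+\sqrt{p'^2-\tau_j^2}\ge1-\tau_j^2/p$. Hence
$$\mathsf{TV}(P^N,Q^N)\le\sqrt{1-\alpha^{2N}}\le\tau_j\sqrt{2N/p}.$$

Let $h$ satisfy fair use under both distributions, and let $R$ be its regret under $P$. Put
$$f_t=h_{[t]}(0^t),\qquad\Delta_t=(-1)^t(f_t-f_{t-1}),\qquad\beta=(1+1/\theta)R/w .$$

*First step.* The regret bound gives $\tau_0(1-f_0)\le R$ and $\tau_1(1+f_1)\le R$. Thus $\Delta_1\ge2-\beta$.

*Intermediate steps.* Fix $1\le t<j$. Let $\omega=(-1)^{t+1}$ and $A=[t+1]\setminus\{t\}$. For $u\in\{0,1\}$, let $g_u$ be the value of $h_A$ on the cell $\{s_1=\dots=s_{t-1}=0,\ s_{t+1}=u\}$. For $u=1$ this cell has mass $-\omega(w+\tau_t+\tau_{t+1})$, so $1+\omega g_1\le R/w$.

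The gains of $(t+1,0)$ at $A$ and of $(t,0)$ at $[t+1]$ are nonnegative:
$$\omega\tau_{t+1}(g_0-f_{t-1})\ge0,$$
$$\omega\tau_{t+1}(f_{t+1}-g_0)+(\tau_t+\tau_{t+1})\,\omega\big(g_1-h_{[t+1]}(0^t1)\big)\ge0 .$$
The last term is at most $(\tau_t+\tau_{t+1})R/w$. Adding the inequalities and dividing by $\tau_{t+1}$ gives
$$\Delta_{t+1}-\Delta_t=\omega(f_{t+1}-f_{t-1})\ge-\beta .$$

*Last step.* Under $Q$, the gain of $(j,0)$ at $[j]$ is $-\tau_j\Delta_j$. Thus $\Delta_j\le0$.

Together these give $j\beta\ge2$, which is the stated bound on $e_P(h)=R/2$. ∎

### A.2 Proofs of Theorem 1 and Corollary 1

Let $h$ be verifiable at $P$, and let $\mathsf{TV}(P^N,Q^N)<0.9$. The test accepts with probability above $0.05$ under both distributions, so $h$ satisfies fair use under both.

For Theorem 1, apply Lemma 1 with $j=\kappa$, $w=1/(8\kappa)$ and $\theta=N^{-1/(2\kappa)}$. Then $p\ge1/2$, the total variation is at most $1/4$, and $e_P(h)\ge\theta/(16\kappa^2)$.

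For Corollary 1, take $j=3$, $w=0.15$ and $\theta=1/40$. Then $p>0.2$, the total variation is below $0.67$, and $e_P(h)\ge0.15/123>0.0012$. ∎

### A.3 Proof of Proposition 1

Let $S$ be uniform. As in A.2, a verifiable family must meet the requirements after any sufficiently small perturbation of the zero masses below.

(1) Take $\mu(01)=1/4$, $\mu(10)=-1/4$ and $\mu(00)=\mu(11)=0$. If $h$ is deterministic and $e_P(h)<1/4$, then $h_{\{1\}}$ and $h_{\{2\}}$ are the Bayes classifiers. Neither can be improved on the cells $01$ and $10$. When $\mu(00)$ is slightly negative, the group $(1,0)$ forces $h_{\{1,2\}}(00)\le h_{\{2\}}(0)=-1$. When it is slightly positive, the group $(2,0)$ forces $h_{\{1,2\}}(00)\ge h_{\{1\}}(0)=1$. This is a contradiction.

(2) Take $\mu(10)=1/4$, $\mu(11)=-1/4$ and $\mu(00)=\mu(01)=0$. Perturbing $\mu(0u)$ in both directions gives $h_\emptyset=h_{\{1,2\}}(0u)=h_{\{2\}}(u)$ for $u=0,1$. So $h_{\{2\}}$ is constant and has excess error $1/4$. ∎

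## B Proof of Lemma 2

Put $\theta=(d\rho)^{1/k}$ and $\eta=4kq\theta$. If $k\eta>1$, the zero family suffices, since its regret is at most $1$. Otherwise $\theta<1$, and we set $c_t=1-(k-t)\eta\in[0,1]$.

The *signal* of a group at $T$ is the sum of $|\mu(x)|$ over its $T$-cells. It cannot increase when another attribute is removed from $T$.

Let $h_\emptyset$ be $c_0$ times the sign of the total mass. For a $T$-cell $x$ with $t=|T|\ge1$, choose $j\in T$ so that the group $(j,x_j)$ has the least signal.

- If this signal exceeds $\theta^t$ and $|\mu(x)|>\rho$, set $h_T(x)=c_t\operatorname{sign}\mu(x)$.
- Otherwise $x$ *copies*: set $h_T(x)=h_{T\setminus j}(x[j])$.

Then $|h_T|\le c_t$. The copying cells have total absolute mass at most $kq\theta^t+d\rho\le(kq+1)\theta^t$. Hence
$$R(h)\le k\eta+2(kq+1)\theta\le7k^2q\theta .$$

*Claim.* If $(i,v)$ has signal at most $\theta^{t-1}$ at $T$, then $h_T(x)=h_{T\setminus i}(x[i])$ for each of its copying cells. In particular, if its signal is at most $\theta^t$, then $h_T=h_{T\setminus i}$ on the whole group.

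We use induction on $t$. Suppose that $x$ copies through $j\ne i$. Both $(i,v)$ and $(j,x_j)$ have signal at most $\theta^{t-1}$. The second assertion, applied at $T\setminus j$ and at $T\setminus i$, gives
$$h_{T\setminus j}(x[j])=h_{T\setminus\{i,j\}}(x[\{i,j\}])=h_{T\setminus i}(x[i]).$$
This proves the claim.

Now let $\|\nu-\mu\|_1\le\rho$. In a group covered by the claim, copying cells contribute zero to the gain. On its other cells, $\nu$ and $\mu$ have the same sign, so the contribution is nonnegative.

Any other group has signal above $\theta^{t-1}$. This requires $t\ge2$, so $kq\ge4$. Under $\mu$, each non-copying cell contributes at least $\eta|\mu(x)|$ and each copying cell at least $-2|\mu(x)|$. The gain under $\nu$ is therefore at least
$$\eta\theta^{t-1}-3(kq+1)\theta^t-2\rho\ \ge\ (kq-4)\theta^t\ \ge\ 0,$$
where we used $2\rho\le d\rho\le\theta^t$. ∎

## C Proof of Lemma 3

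We argue along a sequence of supposed counterexamples, so masses in this section are real sequences. Only finitely many sequences are compared. By passing to subsequences, we assume that each has constant sign, and that all absolute values and their ratios (where defined) converge in $[0,\infty]$.

Call $a$ *large* if $|a|\to\infty$, and *small* otherwise. We use four relations:

- $a\ll b$ if $a=O(1)+o(|b|)$;
- $a\sqsubseteq b$ if $a$ is small, or both are large with the same sign;
- $a\prec b$ if $a\ll b$ and $a\sqsubseteq b$;
- $a\approx b$ if both are small, or both are large and $a/b\to1$.

All four are transitive and are preserved when a term is replaced by an $\approx$-equivalent one. A finite sum of terms $\ll b$ is $\ll b$, and likewise for $\prec$. If $a\ll b$, then $a+b\approx b$.

### C.1 Owners on a Binary Cube

In this subsection, a cell appearing in one of these relations stands for its mass.

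**Lemma 4.** *Given a sequence of signed measures on a binary cube, one can assign to each cell $x$ an owner $\widehat x=x[J(x)]$ with the following properties.*

*(a) If $J(x)\neq\emptyset$, then $x\prec\widehat x$, and $\widehat x\approx y$, where $y$ is $x$ with the coordinates in $J(x)$ flipped.*

*(b) If $x\prec\widehat{x[i]}$ for all $T$-cells with $x_i=v$, then for each such cell, $\widehat x$ and $\widehat{x[i]}$ are the same cell or are both small.*

*(c) If all $T$-cells with $x_i=v$ are small, then $\widehat x\approx\widehat{x[i]}$ for every $T$-cell $x$.*

*Proof.* If all $T$-cells are small, take $J=\emptyset$ on that level, where (a)–(c) are then immediate. Otherwise, call a $T$-cell *leading* if its mass has the largest order on its level.

A cell $x$ has a *defect* at $i$ if every leading cell differs from $x$ at $i$. Let $Z(x)$ be the set of its defects. Let $x^D$ be $x$ with the coordinates in $D\cap Z(x)$ flipped. Write $y\succeq x$ if $y=x^D$ for some $D$.

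**Dominant sets.** Call $D\subseteq Z(x)$ *dominant at $x$* if $y\ll y^D$ for all $y\succeq x$ with $y\ne y^D$. For $y\succeq x$, every $T$-cell $u\subseteq y[D]$ satisfies $u\succeq x$ and $u^D=y^D$. Summing over these cells shows that it is equivalent to require $y\ll y[D]$ in the definition. It also shows that dominance implies $y^D\approx y[D]$ for all $y\succeq x$.

We have the following rule.

> (U) If $D$ is dominant at $x$, and $K$ is dominant at $x$ or at $x^D$, then $D\cup K$ is dominant at $x$.

Indeed, each step of $y\to y^D\to y^{D\cup K}$ is either an equality of cells or an instance of $\ll$.

**Definition of $J$.** A dominant set $K$ is *coherent at $x$* if $x[D]\sqsubseteq x[D\cup K]$ for every $D$ dominant at $x$. The empty set is coherent. By (U) and transitivity, a union of coherent sets is coherent.

A *selection* assigns a coherent set $K(x)$ to each $T$-cell so that $K(y)\subseteq K(x)$ whenever $y\succeq x$. Pointwise unions of selections are selections. Let $J$ be the largest selection. Dominance, together with coherence for $D=\emptyset$, gives (a).

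**Proof of (b).** Write $\bar x=x[i]$. Owners of $(T\setminus i)$-cells are unions of $T$-cells. By hypothesis, cells with $x_i=v$ therefore have smaller order than the leading cells. So they have a defect at $i$, and the leading $(T\setminus i)$-cells are exactly the $\bar x$ with $x$ leading. Hence $Z(\bar x)=Z(x)\setminus i$ for every $T$-cell.

We show that every $x$ with $x_i=v$ satisfies
$$J(x)=J(\bar x)\cup\{i\}. \tag{2}$$

*Step 1. If $D\ni i$ is dominant at $x$, then $D\setminus i$ is dominant at $\bar x$.* A cell $\bar y\succeq\bar x$ with a defect in $D\setminus i$ is the union of two $T$-cells, each $\ll\bar y[D\setminus i]$.

*Step 2. If $E\supseteq J(\bar x)$ is dominant at $\bar x$, then $E\cup\{i\}$ is dominant at $x$.* Let $y\succeq x$ have a defect in $E\cup\{i\}$, and put $V=\bar y[E]$. We must show $y\ll V$. By dominance, every $(T\setminus i)$-cell in $V$ is $\ll V$ or $\approx V$.

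If $y_i=v$, the owner of $\bar y$ lies inside $V$, because $J(\bar y)\subseteq J(\bar x)\subseteq E$. The hypothesis of (b) then gives $y\ll V$.

If $y_i\ne v$, then $\bar y$ has a defect in $E$, so $\bar y\ll V$. The only other $T$-cell in $\bar y$ is $\ll V$ by the previous case. Subtracting gives $y\ll V$. This subtraction is the step that fails for an attribute with three values.

*Step 3. The set $H=J(\bar x)\cup\{i\}$ is coherent at $x$.* It is dominant by Step 2. Let $D$ be dominant at $x$. If $i\in D$, then Step 1 and coherence of $J(\bar x)$ give $x[D]\sqsubseteq x[D\cup H]$.

If $i\notin D$, put $y=x^D$ and $K=J(\bar y)\cup\{i\}\subseteq H$. By Step 2, $K$ is dominant at $y$. By (U), $D\cup K$ is dominant at $x$. The hypothesis of (b) and the previous case give
$$x[D]\approx y\sqsubseteq y[K]\approx x^{D\cup K}\approx x[D\cup K]\sqsubseteq x[D\cup H].$$

Assigning $J(\bar x)\cup\{i\}$ when $x_i=v$, and $\emptyset$ otherwise, is therefore a selection. This proves $\supseteq$ in (2).

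*Step 4. The set $J(x)\setminus i$ is coherent at $\bar x$.* It is dominant by Step 1. If $D$ is dominant at $\bar x$, then $D\cup H$ is dominant at $x$ by (U) and Step 2. Hence
$$\bar x[D]\sqsubseteq\bar x[D\cup J(\bar x)]=x[D\cup H]\sqsubseteq x[D\cup J(x)].$$
So $\bar x\mapsto J(x)\setminus i$ is a selection on level $T\setminus i$. This proves $\subseteq$ in (2), and (b) follows.

**Proof of (c).** The hypothesis of (b) holds, so (2) covers cells with $x_i=v$. Let $x_i\ne v$. Comparing $x$ with the other $T$-cell in $\bar x$, monotonicity of $J$ and (2) give $J(x)\subseteq J(\bar x)$.

Also $y[D]\approx\bar y[D]$ for all $y\succeq x$ and $D\subseteq Z(x)$, so $x$ and $\bar x$ have the same coherent sets. Assigning $J(\bar x)$ to these cells and using (2) on the others is thus a selection. Hence $J(x)=J(\bar x)$, and the two owners are $\approx$-equivalent. ∎

### C.2 Owners for General Alphabets

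Suppose Lemma 3 fails, and write $\varepsilon=\rho^{1/(r+1)}$. There is then a sequence of pairs $(\mu,\rho)$ along which the least regret of a $\rho$-robust family, divided by $\varepsilon$, tends to infinity. The zero family has regret at most $1$, so $\varepsilon\to0$.

If $T$ contains $a$ multi-valued attributes, put $\sigma_T=\varepsilon^{a+1}$. Eventually $\rho\le\sigma_T\le\varepsilon$. For a $T$-cell $x$, let $m(x)=\mu(x)/\sigma_T$, and let $m^\circ(x)$ be $m(x)$ clipped to $[-1/\varepsilon,1/\varepsilon]$.

A cell is large or small according to $m(x)$. It is *heavy* if $\varepsilon|m(x)|\not\to0$. A group is *null at $T$* if all its $T$-cells are small, and *light at $T$* if none is heavy. Two facts follow from the definitions.

- **(L1)** If $(i,v)$ is light at $T$ and $\ell\in T\setminus i$ is multi-valued, then $(i,v)$ is null at $T\setminus\ell$. This holds because $\sigma_{T\setminus\ell}=\sigma_T/\varepsilon$.
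- **(L2)** If a binary attribute $i$ has a light group at $T$, then $x\mapsto x[i]$ is a bijection between the heavy cells of $T$ and of $T\setminus i$. The other attributes therefore have the same light groups on both levels.

Write $x\doteq y$ if the two cells are equal or both small.

**Lemma 5.** *One can assign to each cell $x$ a cell $o(x)\supseteq x$ with the following properties. Call $(i,v)$ absorbed at $T$ if $m^\circ(x)\prec m^\circ(o(x[i]))$ for all its $T$-cells.*

*(a) Either $o(x)=x$ or $m^\circ(x)\prec m^\circ(o(x))$.*

*(b) If $(i,v)$ is absorbed at $T$, then $o(x)\doteq o(x[i])$ for all its $T$-cells.*

*(c) If $i$ is binary and $(i,v)$ is null at $T$, then $m^\circ(o(x))\approx m^\circ(o(x[i]))$ for every $T$-cell.*

Null groups are absorbed. Absorbed groups are light, because $|m^\circ|\le1/\varepsilon$.

*Proof.* We use induction on the number of multi-valued attributes in $T$.

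**Bases.** Let $L(T)$ be the set of binary attributes that have a light group at $T$. The *base* of a $T$-cell $x$ is $B=x[L(T)]$, which has level $T_0=T\setminus L(T)$. For $i\in L(T)$, fact (L2) gives $L(T\setminus i)=L(T)\setminus i$, so $x$ and $x[i]$ have the same base.

Fix a base $B$. For each binary $i\notin T_0$, let $z_i$ be a value whose group is not light at $T_0\cup\{i\}$, or $0$ if there is none.

If $B$ lies in a group of a multi-valued attribute that is light at $T_0$, fix such an attribute $\ell$ and put $M=m^\circ(o(B[\ell]))$. Otherwise put $M=0$. The following hold for every $T$-cell $x$ with base $B$.

- **(M1)** If $\ell$ is defined, then $m^\circ(o(x[\ell]))\approx M$. To see this, remove the attributes of $L(T)$ one at a time, using (L1) and the inductive property (c).
- **(M2)** If $M$ is large, then $(i,z_i)$ is not light at $T$ for any $i\in L(T)$. Indeed, $o(B[\ell])$ then contains a heavy $T_0$-cell, and (L2) applies.

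**Construction.** Form an auxiliary binary cube whose coordinates are the binary attributes outside $T_0$ and one new coordinate $*$. On the half $*=0$, place the marginal of $\mu/\sigma_{T_0}$ restricted to $B$. On the half $*=1$, place a single mass $M$ at $z$.

A $T$-cell $x$ with base $B$ corresponds to the auxiliary cell $x'=(x_{L(T)},*=0)$, which has mass $m(x)$. Apply Lemma 4 to this cube and set
$$o(x)=\begin{cases}
x&\text{if }\widehat{x'}\text{ is small},\\
x[J(x')]&\text{if }\widehat{x'}\text{ is large and }*\notin J(x'),\\
o(x[\ell])&\text{if }\widehat{x'}\text{ is large and }*\in J(x').
\end{cases}$$

In the first case, $x$ is small by Lemma 4(a). In the third, Lemma 4(a) shows that $\widehat{x'}$ has mass $\approx M$, so $M$ is large and $\ell$ is defined. With (M1), we obtain in all cases
$$m^\circ(o(x))\approx\text{the clipped mass of }\widehat{x'}. \tag{3}$$

**Property (a).** If $o(x)\ne x$, then $x'\prec\widehat{x'}$. Suppose $x$ were heavy. It would be the only heavy $T$-cell in $B$, since all the others lie in light groups. As $|M|\le1/\varepsilon$, the mass of $\widehat{x'}$ would be $O(|m(x)|)$, a contradiction. So $x$ is not heavy, and the relation $\prec$ survives clipping.

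**Property (c).** Here $i\in L(T)$ and $x[i]'=x'[i]$. By (M2), all auxiliary cells of level $L(T)\cup\{*\}$ with $i$-th coordinate $v$ are small. Apply Lemma 4(c) and (3).

**Property (b), binary $i$.** Again $i\in L(T)$. The hypothesis of Lemma 4(b) holds on the half $*=0$ by (3), and on the half $*=1$ by (M2). So $x'$ and $x'[i]$ have the same owner, or both have small owners. This settles the first two cases in the definition of $o$. In the third case, (L1) and the inductive property (b) give
$$o(x)=o(x[\ell])\doteq o(x[\{i,\ell\}])=o(x[i]).$$

**Property (b), multi-valued $i$.** The base $B$ lies in the light group $(i,v)$, so $\ell$ is defined. If $\ell\ne i$, then (L1) and the inductive property (b) give
$$o(x[i])\doteq o(x[\{i,\ell\}])\doteq o(x[\ell]).$$
It therefore suffices to show $o(x)\doteq o(x[\ell])$. By absorption and (M1), every $T$-cell in $B$ has mass $\prec M$. If $M$ is small, then both $o(x)$ and $o(x[\ell])$ are small.

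Let $M$ be large. We claim that for each $U\subseteq L(T)$, every auxiliary $U$-cell has an owner of mass $\approx M$. Use induction on $|U|$.

The $U$-cell containing $z$ has mass $\approx M$, as do all coarser cells, so it owns itself by Lemma 4(a). Every other $U$-cell has mass $\prec M$ and lies in a group $(j,1-z_j)$ with $j\in U$. By the induction hypothesis, Lemma 4(b) applies to that group. This proves the claim.

Lemma 4(b) now applies to the group $(*,0)$ at level $L(T)\cup\{*\}$. So $\widehat{x'}$ is large and $*\in J(x')$, which means $o(x)=o(x[\ell])$. ∎

### C.3 From Owners to Classifiers

Let $b\ge1$ bound $|m(x)|$ for all small cells. Choose $c\in(0,1)$ below every nonzero limit of $|m^\circ(x)/m^\circ(y)|$ with $x,y$ large. Define constants
$$\lambda_k=2b,\qquad\lambda_{t-1}=(d\lambda_t+2)/c .$$
For a $U$-cell $y$, put
$$\varphi(y)=\begin{cases}0&\text{if $y$ is small},\\ \operatorname{sign}(m(y))\big(1-\lambda_{|U|}/|m^\circ(y)|\big)&\text{if $y$ is large},\end{cases}$$
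and set $h_T(x)=\varphi(o(x))$. All statements below hold sufficiently far along the sequence, where these values lie in $[-1,1]$.

**Regret.** Let $t=|T|$. The *clipped regret* of a prediction $f$ on a $T$-cell $x$ is $|m^\circ(x)|-m^\circ(x)f\ge0$. For $f=h_T(x)$ it is at most $\lambda_t$ in each of the three possible cases:

- if $x$ is small, it is at most $2b$;
- if $x$ is large and $o(x)=x$, it equals $\lambda_t$;
- otherwise it tends to zero, by Lemma 5(a).

A cell with $|m(x)|>1/\varepsilon$ is heavy, so $o(x)=x$ and $h_T(x)=\operatorname{sign}(m(x))(1-\lambda_t\varepsilon)$. These cells contribute at most $\lambda_t\varepsilon\|\mu\|_1$ to the true regret. The other cells contribute at most $d\lambda_t\sigma_T$. Hence
$$R(h)\le(d+1)\lambda_0\,\varepsilon. \tag{4}$$

**Robustness.** If $(i,v)$ is absorbed at $T$, then $h_T=h_{T\setminus i}$ on the group by Lemma 5(b). Its gain is zero under every measure.

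Otherwise the group contains a large cell $x$ with $m^\circ(x)\not\prec m^\circ(y)$, where $y=o(x[i])$. If $y$ is small or has the opposite sign, the clipped regret of $h_{T\setminus i}$ on $x$ tends to infinity. In the remaining case $|m^\circ(x)/m^\circ(y)|\ge c$, so this clipped regret is at least $c\lambda_{t-1}$. The gain computed with $m^\circ$ is therefore at least $c\lambda_{t-1}-d\lambda_t=2$.

Undoing the clipping cannot lower the gain. On clipped cells, $h_T$ has the correct sign and magnitude $1-\lambda_t\varepsilon$, while $|h_{T\setminus i}|\le1-\lambda_{t-1}\varepsilon$. So the gain under $\mu$ is at least $2\sigma_T\ge2\rho$. A perturbation of size $\rho$ changes it by at most $2\rho$.

Thus $h$ is $\rho$-robust, and (4) contradicts the choice of the sequence. ∎

## D Proofs of Theorem 2 and Corollary 2

**Theorem 2.** The lower bound is Theorem 1. For the upper bound, fix $P$ and deterministic Bayes classifiers $g_T$. The vector $W=(g_T(X,s_T))_{T,s_T}$ is a function of $X$ with at most $n_0=2^{\prod_i(q_i+1)}$ values. Replacing $X$ by $W$ preserves every Bayes accuracy under $P$. Without non-group features, take $n_0=1$.

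Put $\mu_w(s)=\mathbb E_P[Y\mathbf 1\{W=w,S=s\}]$ and $\rho=6\sqrt{n_0d/N}$. On each set $\{W=w\}$, use a $\rho$-robust family for $\mu_w$. Take it from Lemma 2 if $\kappa=k$, and from Lemma 3 otherwise.

Regrets add over $w$, so $e_P(h)\le CN^{-1/(2\kappa)}$. When $n_0=1$, Lemma 2 and $d\le q^k$ give the explicit bound. Gains also add over $w$. Hence $h$ satisfies fair use under every distribution whose signed measure $\nu$ on $(W,S)$ is within $\rho$ of $\mu=(\mu_w)_w$.

Let $\hat\mu$ be the empirical signed measure, and accept when $\|\hat\mu-\mu\|_1\le\rho/2$. Under a distribution with signed measure $\nu$, the Cauchy–Schwarz inequality gives $\mathbb E\|\hat\mu-\nu\|_1\le\sqrt{n_0d/N}$. Changing one sample changes this norm by at most $2/N$. By the bounded differences inequality (McDiarmid, 1989), the norm exceeds its mean by $u$ with probability at most $e^{-Nu^2/2}$. Therefore
$$\Pr\big(\|\hat\mu-\nu\|_1>\rho/2\big)\le e^{-2n_0d}<0.05. \tag{5}$$

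So the test accepts under $P$ with probability at least $0.95$. If $h$ violates fair use, then $\|\nu-\mu\|_1>\rho$, and (5) bounds the probability of acceptance by $0.05$. ∎

**Corollary 2.** Take $W=X$, let $n_0$ be its number of values, and define $\rho$ as above. Minimize the regret under $\hat\mu$ among families that are $\rho$-robust for $\hat\mu$. Robustness says that each empirical gain is at least $\rho$ times the maximum of $|h_T-h_{T\setminus i}|$ on the group, so this is a linear program. By Lemmas 2 and 3, its value is $O(\rho^{1/\kappa})$.

By (5), with probability at least $0.95$ the true signed measure is within $\rho/2$ of $\hat\mu$. Fair use then holds, and the true regret exceeds the empirical regret by at most $\rho$. This proves the first part.

For the second part, use the pair $P,Q$ from the proof of Theorem 1, which has $\mathsf{TV}(P^N,Q^N)\le1/4$. On samples from $P$, the learner's output satisfies fair use under both distributions with probability at least $1-0.05-0.05-0.25=0.65$. On that event, Lemma 1 gives the bound. ∎
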